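\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\bf The Sharp Superlinear Rate of the BFGS Quasi-Newton Method\\ for Composite Multiobjective Optimization Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} We study the BFGS method with Armijo line search of Peng and Yao for composite multiobjective optimization problems (CMOP) with $m$ objectives and $n$ variables. Their theorem states that accumulation points are Pareto optimal if the BFGS matrices stay uniformly positive definite. We remove this hypothesis and prove that the whole sequence converges R-superlinearly to a Pareto optimum. For Lipschitz Hessians, the error after $k$ iterations is reduced by the factor $(C/k)^k$, where $C$ is explicit and polynomially bounded in the data. For Dini continuous Hessians, the quotients of consecutive errors are summable, and every summable sequence eventually bounds these quotients from below on some problem. For well-conditioned quadratic smooth parts and $n\ge3$, the worst-case error for large $k$ is $(\Theta(mn)/k)^k$. The rate is therefore sharp in the number of iterations, the dimension and the number of objectives.

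\section{Introduction}

This paper concerns the composite multiobjective optimization problem (CMOP)
\begin{equation}
\min_{x\in\R^n}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad f_i=g_i+h_i .
\end{equation}
Each $g_i:\R^n\to\R$ is strongly convex and of class $C^2$. Each $h_i:\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, and $D=\bigcap_i\operatorname{dom}h_i$ is nonempty. For finite $h_i$ this is the setting of Peng and Yao \cite{PY}. Allowing the value $+\infty$ also covers convex constraints.

Descent methods solve such problems without fixing weights for the objectives in advance. They include the steepest descent method \cite{FS} and Newton's method \cite{FGS} when $h_i\equiv0$, and the proximal gradient method \cite{TFY} and a Newton-type method \cite{Ansary} for (CMOP). Peng and Yao replaced the Hessians by BFGS matrices $B_i^k$. Their main result \cite[Theorem 4.1]{PY} states that accumulation points are Pareto optimal provided that
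\begin{equation}\label{cond}
B_i^k\succeq\sigma I\quad\text{for some }\sigma>0\text{ and all }i,k .
\end{equation}
This is a hypothesis on the output of the algorithm. They left the convergence rate open.

The closest later results also make assumptions on the generated matrices. Jiang \cite{Jiang} proved convergence of the whole sequence for a nonmonotone variant under \eqref{cond}, and superlinear convergence when the Dennis--Mor\'e condition is assumed as well. Chen and Yang \cite{CY} use a condition of the same kind for a method with one common matrix, as do Lee, Sun and Saunders \cite{LSS} for $m=1$. When $h_i\equiv0$, Prudente and Souza \cite{PS1,PS2} proved superlinear convergence of BFGS-type methods with Wolfe searches without such assumptions, but with no explicit superlinear rate. For one smooth objective, the explicit bounds of \cite{RN2,Rod,JJM} give errors $\|x^k-x^*\|$ of order $(C/k)^{k/2}$. For one composite objective, explicit global superlinear rates are known for regularized SR1 methods \cite{WFO}.

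We analyze the method of \cite{PY} unchanged, from any $x^0\in D$ and any positive definite initial matrices. No strict complementarity or other structure of the $h_i$ is assumed. We prove the following.
\begin{itemize}
\item[(a)] The iterates converge R-superlinearly to a Pareto optimum $x^*$. For Lipschitz Hessians the error is of order $(C/k)^k$ (Theorem \ref{main}).
\item[(b)] If the Hessians are Dini continuous at $x^*$, then \eqref{cond} holds automatically, and the quotients $\|x^{k+1}-x^*\|/\|x^k-x^*\|$ are summable (Theorem \ref{dini}).
\item[(c)] Summability is best possible. For well-conditioned quadratic $g_i$ and $n\ge3$, the best constant $C$ for large $k$ has order $mn$ (Theorem \ref{sharp}).
\end{itemize}

Section 2 collects facts about a merit function and the BFGS update. Section 3 describes the method. Section 4 proves (a) and (b), and Section 5 proves (c).

\section{Preliminaries}

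Inequalities between vectors are componentwise, and $\preceq$ is the Loewner order. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_1,\dots,e_n$ for the standard basis. For $A\succeq0$, put $\langle x,z\rangle_A=x^TAz$ and $\|z\|_A=(z^TAz)^{1/2}$. We abbreviate the arithmetic--geometric mean inequality to AM--GM. Fix $\mu>0$ such that $\nabla^2g_i\succeq\mu I$ on $\R^n$ for all $i$.

\begin{definition}
A point $x\in D$ is a \emph{Pareto optimum} if $F(z)\le F(x)$ implies $F(z)=F(x)$. It is \emph{Pareto stationary} if $\max_if_i'(x;d)\ge0$ for every $d$.
\end{definition}

Every Pareto optimum is Pareto stationary. We measure progress by the merit function $u$ used in \cite{TFY2}. For $x\in D$, put
\[
u(x)=\sup_{z\in D}\min_i\,[f_i(x)-f_i(z)],\qquad \Delta(x)=\sqrt{8u(x)/\mu}.
\]
The $f_i$ are bounded below, so $0\le u(x)<\infty$. If $m=1$, then $u(x)=f_1(x)-\min f_1$.

\begin{lemma}\label{merit}
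If $x\in D$ and $F(z)\le F(x)$, then $\Delta(z)\le\Delta(x)$ and $\|z-x\|\le\Delta(x)$. In particular, $x$ is a Pareto optimum if $u(x)=0$.
\end{lemma}
\begin{proof}
The first inequality follows from the definition. Strong convexity gives $f_i(\frac{x+z}2)\le f_i(x)-\frac\mu8\|z-x\|^2$ for every $i$, which proves the second.
\end{proof}

Let $s\ne0$, $J\succ0$ and $y=Js$. The BFGS update of $B\succ0$ is
\[
\G(B)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.
\]
It is positive definite, $\G(B)s=y$, and $\G(J)=J$. We use the standard identities (see \cite[Chapter 6]{NW})
\begin{equation}\label{ident}
\det\G(B)=\frac{s^Ty}{s^TBs}\det B,\qquad
\G(B)^{-1}=PB^{-1}P^T+\frac{ss^T}{s^Ty},\qquad P=I-\frac{sy^T}{s^Ty}.
\end{equation}

\begin{lemma}\label{mono}
(1) For every $z\in\R^n$,
\begin{equation}\label{short}
z^T\G(B)z=\min_{t\in\R}\|z-ts\|_B^2+\frac{(y^Tz)^2}{s^Ty}.
\end{equation}
Hence $B\preceq B'$ implies $\G(B)\preceq\G(B')$. For $c\ge1$, each of the relations $B\preceq cJ$ and $B\succeq c^{-1}J$ passes from $B$ to $\G(B)$.

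(2) If $-W\preceq E\preceq W$, then $|z^TEv|\le\|z\|_W\|v\|_W$ for all $z,v$.
\end{lemma}
\begin{proof}
(1) Minimizing the quadratic in $t$ gives \eqref{short}. For the last claim, use monotonicity and $\G(aJ)=aJ+(1-a)yy^T/s^Ty$ for $a>0$.

(2) Polarization gives $4|z^TEv|\le\|z+v\|_W^2+\|z-v\|_W^2=2\|z\|_W^2+2\|v\|_W^2$. Replace $(z,v)$ by $(tz,v/t)$ and take the infimum over $t>0$.
\end{proof}

\section{The quasi-Newton method for (CMOP)}

Given $x\in D$ and $B_1,\dots,B_m\succ0$, the direction is obtained from the subproblem
\begin{equation}\label{sub}
\min_{d\in\R^n}\max_i\theta_i(d),\qquad
\theta_i(d)=\nabla g_i(x)^Td+\tfrac12d^TB_id+h_i(x+d)-h_i(x).
\end{equation}
It has a unique solution $d$, and we denote its value by $\alpha$. Since $\theta_i(0)=0$, we have $\alpha\le0$, and $\alpha<0$ if $d\neq0$.

\begin{lemma}\label{opt}
(i) For every $z\in D$ there is an index $i$ with $\theta_i(d)=\alpha$ and
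\begin{equation}\label{vi}
(\nabla g_i(x)+B_id)^T(z-x-d)+h_i(z)-h_i(x+d)\ge0 .
\end{equation}

(ii) We have $|\alpha|\ge\frac12\min_id^TB_id$. If $d=0$, then $u(x)=0$.

(iii) For every $i$ and $\lambda\in(0,1]$ there is $z\in[x,x+\lambda d]$ with
\begin{equation}\label{taylor}
f_i(x+\lambda d)-f_i(x)\le\lambda\alpha-\tfrac\lambda2d^TB_id+\tfrac{\lambda^2}2d^T\nabla^2g_i(z)d .
\end{equation}
\end{lemma}
\begin{proof}
(i) Let $v=z-x-d$, and let $c_i$ be the left side of \eqref{vi}. By convexity of $h_i$,
\[
\theta_i(d+tv)\le\theta_i(d)+tc_i+\tfrac{t^2}2v^TB_iv\qquad(0<t\le1).
\]
If every $i$ satisfied $\theta_i(d)<\alpha$ or $c_i<0$, then $\max_i\theta_i(d+tv)<\alpha$ for small $t$, which is impossible.

(ii) With $z=x$, part (i) gives $\alpha\le-\frac12d^TB_id$ for some $i$. If $d=0$, then \eqref{vi} and convexity of $g_i$ show that each $z\in D$ satisfies $f_i(z)\ge f_i(x)$ for some $i$.

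(iii) Combine Taylor's formula for $g_i$, convexity of $h_i$, and $\theta_i(d)\le\alpha$.
\end{proof}

\noindent{\bf Algorithm 3.1} (Peng and Yao \cite{PY})

Step 1. Take $\rho,\zeta\in(0,1)$, $x^0\in D$ and $B_1^0,\dots,B_m^0\succ0$. Set $k=0$.

Step 2. Let $d^k$ and $\alpha_k$ be the solution and the value of \eqref{sub} for $x=x^k$ and $B_i=B_i^k$.

Step 3. Stop if $d^k=0$.

Step 4. Let $\lambda_k$ be the largest $\lambda\in\{1,\zeta,\zeta^2,\dots\}$ with $f_i(x^k+\lambda d^k)\le f_i(x^k)+\rho\lambda\alpha_k$ for all $i$.

Step 5. Put $s^k=\lambda_kd^k$, $x^{k+1}=x^k+s^k$ and $y_i^k=\nabla g_i(x^{k+1})-\nabla g_i(x^k)$. Set $B_i^{k+1}=\G_i^k(B_i^k)$, where $\G_i^k$ is the BFGS update for $(s^k,y_i^k)$. Increase $k$ by one and return to Step 2.

\begin{remark}
We have $y_i^k=J_i^ks^k$, where $J_i^k=\int_0^1\nabla^2g_i(x^k+ts^k)\,dt\succeq\mu I$. So all $B_i^k$ are positive definite. By \eqref{taylor}, Step 4 is well defined, and $F(x^{k+1})<F(x^k)$. If the algorithm stops, it does so at a Pareto optimum, by Lemmas \ref{opt}(ii) and \ref{merit}. From now on we consider infinite runs.
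\end{remark}

\section{Convergence analysis}

Decrease $\mu$, if necessary, so that also $B_i^0\succeq\mu I$. Put $\Delta_k=\Delta(x^k)$, which is nonincreasing in $k$. Let $\mathbb B_k$ be the closed ball with center $x^k$ and radius $\Delta_k/\zeta$. By Lemma \ref{merit}, it contains $x^k+s^k/\zeta$ and all $x^l$ with $l\ge k$. Every $\mathbb B_k$ lies in the closed ball $\mathbb B$ with center $x^0$ and radius $2\Delta_0/\zeta$.

Choose $L$ such that, for all $i$, $B_i^0\preceq LI$ and $\nabla^2g_i\preceq LI$ on $\mathbb B$. Define
\[
\kappa=\frac L\mu,\qquad \ell=1+\ln\kappa,\qquad
\omega_k=\frac1\mu\max_i\max_{x,z\in\mathbb B_k}\|\nabla^2g_i(x)-\nabla^2g_i(z)\|,\qquad
\Omega_K=\sum_{k=0}^K\omega_k .
\]
Then $\mu I\preceq J_i^k\preceq LI$ and $\|J_i^{k+1}-J_i^k\|\le\mu\omega_k$, so
\begin{equation}\label{drift}
(1+\omega_k)^{-1}J_i^k\preceq J_i^{k+1}\preceq(1+\omega_k)J_i^k .
\end{equation}
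We also put
\[
q_i^k=\frac{(s^k)^TB_i^ks^k}{\|s^k\|^2},\qquad
p_i^k=\frac{\|B_i^ks^k\|^2}{(s^k)^TB_i^ks^k}\ge q_i^k,\qquad p_k=\max_ip_i^k .
\]
Since $\|y_i^k\|^2\le L(s^k)^Ty_i^k$, taking traces in the update gives
\begin{equation}\label{trace}
\operatorname{tr}B_i^K+\sum_{k<K}p_i^k\le(n+K)L .
\end{equation}

We first obtain a crude rate by adapting the trace and determinant argument of Powell \cite{Powell} and of Byrd and Nocedal \cite{BN}. It is enough to control the determinant for one suitably chosen objective.

\begin{lemma}\label{crude}
Let $k_0=\max\bigl\{n\ell,\ \frac{134m\kappa^2}{\rho(1-\rho)\zeta}\bigr\}$. Then $u(x^K)\le k_0u(x^0)/K$ for all $K\ge1$.
\end{lemma}
\begin{proof}
Fix $k$, and write $x,d,\lambda,B_i$ for $x^k,d^k,\lambda_k,B_i^k$. Let $t=\mu/(\mu+p_k)$ and $z\in D$. Apply Lemma \ref{opt}(i) to $x+t(z-x)$, add the equality $\theta_i(d)=\alpha_k$, and use convexity of $h_i$. For some $i$ this gives
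\[
\alpha_k\le t\bigl[\nabla g_i(x)^T(z-x)+h_i(z)-h_i(x)\bigr]+t(B_id)^T(z-x)-\tfrac12d^TB_id .
\]
As $\|B_id\|^2\le p_kd^TB_id$, the last two terms sum to at most $\frac12t^2p_k\|z-x\|^2\le\frac12t\mu\|z-x\|^2$. By strong convexity, $\alpha_k\le t[f_i(z)-f_i(x)]$. Since $z$ was arbitrary,
\begin{equation}\label{au}
|\alpha_k|\ge\frac{\mu}{\mu+p_k}\,u(x^k).
\end{equation}

Next we show that every $j$ satisfies
\begin{equation}\label{dec}
f_j(x^k)-f_j(x^{k+1})\ge c\,|\alpha_k|\frac{q_j^k}{L+q_j^k},\qquad c=\frac{\rho(1-\rho)\zeta}2 .
\end{equation}
If $\lambda\ge\min\{1,q_j^k/(2L)\}$, this follows from Step 4. Otherwise the step length $\lambda/\zeta$ was rejected, and \eqref{taylor} gives $\lambda\|d\|^2>2\zeta(1-\rho)|\alpha_k|/L$. Applied to $j$ and $\lambda<q_j^k/(2L)$, inequality \eqref{taylor} shows that $f_j$ decreases by at least $\lambda q_j^k\|d\|^2/4$. This proves \eqref{dec}.

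The lemma is trivial for $K\le k_0$, so let $K>k_0$. By the definition of $u$, there is a $j$ with $f_j(x^0)-f_j(x^K)\le u(x^0)$. From \eqref{au} and \eqref{dec},
\begin{equation}\label{sum}
u(x^0)\ge c\,u(x^K)\sum_{k<K}\frac{\mu q_j^k}{(\mu+p_k)(L+q_j^k)} .
\end{equation}
By \eqref{trace}, the arithmetic means of $\mu+p_k$ and $L+q_j^k$ over $k<K$ are at most $3mL$ and $3L$, respectively. Also $\det B_j^K\le L^n(1+K/n)^n\le L^ne^K$. Hence \eqref{ident} yields
\[
\prod_{k<K}q_j^k\ge\mu^K\frac{\det B_j^0}{\det B_j^K}\ge\mu^K\kappa^{-n}e^{-K}\ge(\mu e^{-2})^K .
\]
By AM--GM, the sum in \eqref{sum} is at least $K/(9e^2m\kappa^2)$. Since $9e^2<67$, the lemma follows.
\end{proof}

To obtain a superlinear rate, we enclose $B_i^k$ and $J_i^k$ between two auxiliary sequences:
\[
U_i^0=LI,\quad U_i^{k+1}=(1+\omega_k)\G_i^k(U_i^k),\qquad
V_i^0=\mu I,\quad V_i^{k+1}=(1+\omega_k)^{-1}\G_i^k(V_i^k).
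\]
The rescaling is modeled on the correction step of Rodomanov and Nesterov \cite{RN1}, and the log-determinant potential below on \cite{BN,RN2}. Here the rescaled matrices appear only in the analysis. Put
\[
\tau_i^k=\ln\frac{(s^k)^TU_i^ks^k}{(s^k)^TV_i^ks^k},\qquad\tau_k=\max_i\tau_i^k .
\]

\begin{lemma}\label{env}
For all $i$ and $k$, $V_i^k\preceq B_i^k\preceq U_i^k$ and $V_i^k\preceq J_i^k\preceq U_i^k$. Moreover,
\[
\sum_{k=0}^K\tau_k\le mn(\ln\kappa+2\Omega_K).
\]
\end{lemma}
\begin{proof}
The matrix inequalities follow by induction from Lemma \ref{mono}(1), the identity $\G_i^k(J_i^k)=J_i^k$, and \eqref{drift}. Thus $\tau_i^k\ge0$ and $\Psi_i^k:=\ln(\det U_i^k/\det V_i^k)\ge0$. We have $\Psi_i^0=n\ln\kappa$, and by \eqref{ident},
\[
\Psi_i^{k+1}=\Psi_i^k-\tau_i^k+2n\ln(1+\omega_k).
\]
Sum over $k$ and $i$.
\end{proof}

The next lemma is the key step. The usual analysis estimates the whole residual $(B_i^k-J_i^k)s^k$. Only its component along the next step is needed, and this component is linear in $\tau_k+\tau_{k+1}$.

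\begin{lemma}\label{key}
Let
\[
\eta_k=\frac{14\kappa(\tau_k+\tau_{k+1})+\omega_k}{1-\rho},\qquad b_k=\frac{4(L+p_k)}\mu .
\]
If $\eta_k\le1$, then $\lambda_k=1$, $\ \Delta_{k+1}\le b_k\|s^k\|$, and $\|s^{k+1}\|\le\eta_k\|s^k\|$.
\end{lemma}
\begin{proof}
Write $d=d^k$, $s=s^k$ and $E_i=B_i^k-J_i^k$. We have $\tau_k,\tau_{k+1}\le1/14$, and $e^\tau-1\le2\tau$ on $[0,1/14]$. By Lemma \ref{env},
\begin{equation}\label{ray}
(1-\tau_k)\,d^TJ_i^kd\le d^TB_i^kd\le2d^TJ_i^kd\qquad\text{for all }i .
\end{equation}

Suppose that $\lambda_k<1$. Then $\lambda_k/\zeta\le1$ was rejected. By \eqref{taylor}, for some $i$ and some $z\in\mathbb B_k$,
\[
2(1-\rho)|\alpha_k|<d^T(\nabla^2g_i(z)-B_i^k)d\le(\mu\omega_k+L\tau_k)\|d\|^2 .
\]
Lemma \ref{opt}(ii) and \eqref{ray} give $2|\alpha_k|\ge(1-\tau_k)\mu\|d\|^2$. Hence $1-\rho<\omega_k+2\kappa\tau_k$, which contradicts $\eta_k\le1$. So $\lambda_k=1$.

Now combine \eqref{vi} with the strong convexity of $g_i$ at $x^{k+1}$. For every $z\in D$ there is an $i$ with
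\begin{equation}\label{res}
f_i(x^{k+1})-f_i(z)\le(z-x^{k+1})^TE_is-\tfrac\mu2\|z-x^{k+1}\|^2 .
\end{equation}
Thus $u(x^{k+1})\le\max_i\|E_is\|^2/(2\mu)$, that is, $\Delta_{k+1}\le2\max_i\|E_is\|/\mu$. By \eqref{ray},
\[
\|E_is\|\le(L+\sqrt{2Lp_k})\|s\|\le2(L+p_k)\|s\| ,
\]
which proves the second claim.

For the third claim, put $w=s^{k+1}$ and take $z=x^{k+2}$ in \eqref{res}. The left side is nonnegative, so some $i$ satisfies
\begin{equation}\label{cross}
\tfrac\mu2\|w\|^2\le w^TE_is .
\end{equation}
Write $U=U_i^k$, $J=J_i^k$ and $W=U_i^k-V_i^k$. Then $-W\preceq E_i\preceq W$ and
\[
\|s\|_W^2\le(e^{\tau_k}-1)s^TV_i^ks\le2\tau_k\|s\|_J^2 .
\]
Let $t$ minimize $\|w-ts\|_U$, and put $v=w-ts$. Applying \eqref{short} to $U_i^k$ and to $V_i^k$, we obtain
\[
\|v\|_W^2\le w^T\bigl(\G_i^k(U_i^k)-\G_i^k(V_i^k)\bigr)w\le w^T(U_i^{k+1}-V_i^{k+1})w\le2\tau_{k+1}L\|w\|^2 .
\]
Formula \eqref{short} also gives $\|v\|_J^2\le\|v\|_U^2\le w^TU_i^{k+1}w\le2L\|w\|^2$. Therefore $|t|\,\|s\|_J\le\|w\|_J+\|v\|_J\le3\sqrt L\|w\|$. By Lemma \ref{mono}(2),
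\[
w^TE_is\le\|v\|_W\|s\|_W+|t|\,\|s\|_W^2\le\bigl(2\sqrt{\tau_k\tau_{k+1}}+6\tau_k\bigr)L\|w\|\|s\|\le7(\tau_k+\tau_{k+1})L\|w\|\|s\| .
\]
Together with \eqref{cross}, this gives $\|w\|\le\eta_k\|s\|$.
\end{proof}

We can now state the main theorem. Put
\[
\Gamma=\frac{114\,\kappa mn}{1-\rho},\qquad T_K=\Gamma(\ell+\Omega_K).
\]

\begin{theorem}\label{main}
Let $\{x^k\}$ be generated by Algorithm 3.1.

(i) The sequence converges to a point $x^*$ that is a Pareto optimum, and hence Pareto stationary. We have $\|x^K-x^*\|\le\Delta_K$ for all $K$, and
\begin{equation}\label{rate}
\Delta_K\le\Delta_0\Bigl(\frac{8T_K}K\Bigr)^K\qquad\text{whenever }K\ge T_K\ln(12\kappa m).
\end{equation}
Moreover $T_K/K\to0$, so $\|x^K-x^*\|^{1/K}\to0$.

(ii) If all $g_i$ are quadratic, then \eqref{rate} holds with $T_K=\Gamma\ell$.

(iii) Suppose that all $\nabla^2g_i$ are $M$-Lipschitz on $\mathbb B$. Put $\chi=2M\Delta_0/(\mu\zeta)$ and
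\[
C=\Bigl\lceil\bigl(16\,\Gamma(\ell+3\chi\sqrt{k_0})\ln(12\kappa m)\bigr)^2\Bigr\rceil .
\]
Then, for all $K\ge1$,
\[
\|x^K-x^*\|\le\Delta_0(C/K)^K,\qquad u(x^K)\le u(x^0)(C/K)^{2K}.
\]
\end{theorem}
\begin{proof}
(i) Lemmas \ref{merit} and \ref{crude} give $\|x^l-x^K\|\le\Delta_K\to0$ for $l\ge K$. So $x^k$ converges to some $x^*$, and $\|x^K-x^*\|\le\Delta_K$. By lower semicontinuity, $F(x^*)\le F(x^K)$ for every $K$. Hence $u(x^*)=0$, and $x^*$ is a Pareto optimum. The Hessians are uniformly continuous on $\mathbb B$, so $\omega_k\to0$ and $T_K/K\to0$.

Let $K\ge T_K\ln(12\kappa m)$. In particular, $K\ge n$. By Lemma \ref{env},
\begin{equation}\label{S}
S:=\sum_{k<K}\eta_k\le\frac{28\kappa mn(\ln\kappa+2\Omega_K)+\Omega_K}{1-\rho},\qquad\text{so}\qquad2S+1\le T_K .
\end{equation}
Call an index $k<K$ \emph{regular} if $\eta_k\le1$. Let $\mathcal E$ be the set of last indices of the maximal intervals of regular indices. At most $S$ indices are not regular, so $|\mathcal E|\le S+1$. For a maximal interval $k_1,\dots,k_2$, Lemma \ref{key} and $\|s^{k_1}\|\le\Delta_{k_1}$ give
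\[
\Delta_{k_2+1}\le b_{k_2}\,\eta_{k_1}\cdots\eta_{k_2-1}\,\Delta_{k_1}.
\]
If $k$ is not regular, then $\Delta_{k+1}\le\Delta_k\le\eta_k\Delta_k$. Multiply these inequalities. Applying AM--GM to the $\eta_k$ with $k\notin\mathcal E$, together with $|\mathcal E|$ ones, we get
\[
\frac{\Delta_K}{\Delta_0}\le\Bigl(\frac{S+|\mathcal E|}K\Bigr)^K\prod_{k\in\mathcal E}b_k\le\Bigl(\frac{T_K}K\Bigr)^K\prod_{k\in\mathcal E}b_k .
\]
Let $b=12\kappa m$. By \eqref{trace}, $\sum_{k<K}b_k\le bK$. Since $b_k\le be^{b_k/b}$, the last product is at most $b^{T_K}e^K\le e^{2K}<8^K$. This proves \eqref{rate}.

(ii) In this case $\omega_k=0$ for all $k$.

(iii) We have $\omega_k\le\chi\Delta_k/\Delta_0$. Lemma \ref{crude} then gives $\Omega_K\le3\chi\sqrt{k_0K}$ for $K\ge1$. So $T_K\le Q\sqrt K$, where $Q=\Gamma(\ell+3\chi\sqrt{k_0})$. For every $K\ge C$, estimate \eqref{rate} therefore applies and gives $\Delta_K\le2^{-K}\Delta_0$. Consequently, for all $K$,
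\[
\Omega_K\le3\chi\sqrt{k_0C}+\chi,\qquad T_K\le2Q\sqrt C\le C/8 .
\]
A second application of \eqref{rate} gives $\Delta_K\le\Delta_0(C/K)^K$ for $K\ge C$. For $K<C$ this follows from $\Delta_K\le\Delta_0$.
\end{proof}

For the next result, put $\varpi(t)=\max_i\max_{\|x-x^*\|\le t}\|\nabla^2g_i(x)-\nabla^2g_i(x^*)\|$.

\begin{theorem}\label{dini}
Assume the Dini condition $\int_0^1\varpi(t)t^{-1}dt<\infty$, which holds if the Hessians are H\"older continuous at $x^*$. Then the matrices $B_i^k$ and their inverses are bounded, $\lambda_k=1$ for all large $k$, and
\[
\sum_{k=0}^\infty\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}<\infty .
\]
\end{theorem}
\begin{proof}
By Theorem \ref{main}(i), $\mu\omega_k\le2\varpi(2\Delta_k/\zeta)\le2\varpi(2^{-k})$ for large $k$. The Dini condition then gives $\sum_k\omega_k<\infty$. By induction, Lemma \ref{mono}(1) and \eqref{drift} give
\[
c_k^{-1}J_i^k\preceq B_i^k\preceq c_kJ_i^k,\qquad c_k=\kappa\prod_{j<k}(1+\omega_j).
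\]
The $c_k$ are bounded, which proves the first claim.

By \eqref{S}, whose derivation is valid for every $K$, we have $\sum_k\eta_k<\infty$. For all large $k$ we thus have $\eta_k\le1/3$, and Lemma \ref{key} gives $\lambda_k=1$ and
\[
\|x^{k+1}-x^*\|\le\sum_{j>k}\|s^j\|\le\tfrac32\eta_k\|s^k\|\le\tfrac12\|s^k\| .
\]
Then $\|x^k-x^*\|\ge\frac12\|s^k\|$, so the $k$th quotient is at most $3\eta_k$. No denominator vanishes, because $F(x^*)<F(x^k)$.
\end{proof}

\begin{remark}
(i) Theorem \ref{main}(i) strengthens \cite[Theorem 4.1]{PY}: it drops \eqref{cond}, gives convergence of the whole sequence, and gives a superlinear rate under the smoothness assumed there.

(ii) For $m=1$ and $h_1\equiv0$, Theorem \ref{main}(iii) bounds the objective gap by a multiple of $(C/K)^{2K}$. The exponent is twice that in \cite{Rod,JJM}. We do not claim a better constant $C$ than in those papers.
\end{remark}

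\section{Sharpness of the convergence rates}

We first prescribe the directions of the steps and then construct a problem that produces them. This strategy is also used for smooth BFGS counterexamples; see, for instance, \cite{XH}.

Let $g_i(x)=\frac12x^TA_ix$ with $I\preceq A_i\preceq2I$, and let $B_i^0=2A_i$. We take $\mu=1$ and $L=4$. Given unit vectors $v_0,v_1,\dots$, let $B_i^{k+1}$ be the update of $B_i^k$ for the pair $(v_k,A_iv_k)$. Multiplying $v_k$ by a nonzero number does not change this update. Put
\[
E_i^k=B_i^k-A_i,\qquad\gamma_k=\max_i|v_{k+1}^TE_i^kv_k| .
\]
By Lemma \ref{mono}(1), $0\preceq E_i^k\preceq A_i$, so $\gamma_k\le2$. Also $E_i^kv_{k-1}=0$ for $k\ge1$. The following lemma is a converse to \eqref{cross}.

\begin{lemma}\label{real}
Suppose that $0<t_k\le\gamma_k/40$ and $t_{k+1}\le2t_k$ for all $k$. Put $\sigma_0=1$ and $\sigma_{k+1}=t_k\sigma_k$. There are finite convex functions $h_i$ and a point $x^0$ with $\Delta_0\le6$ such that, for any $\rho$ and $\zeta$, Algorithm 3.1 converges to $x^*=0$ with
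\[
0.9\,\sigma_k\le\|x^k\|\le1.1\,\sigma_k\qquad\text{for all }k .
\]
\end{lemma}
\begin{proof}
Changing the signs of $v_1,v_2,\dots$ in turn, we may assume that $v_{k+1}^TE_{i(k)}^kv_k=\gamma_k$ for some index $i(k)$. Set $s^k=\sigma_kv_k$ and $x^k=-\sum_{j\ge k}s^j$. Since $t_k\le1/20$, we have $\sum_{j>k}\sigma_j\le\sigma_k/19$, which gives the bounds on $\|x^k\|$. Define
\[
\xi^0=-40s^0,\qquad\xi^{k+1}=-A_{i(k)}x^{k+1}-E_{i(k)}^ks^k .
\]
Let $c_{ik}=3$ if $i=i(k)$, and $c_{ik}=5$ otherwise. Put
\[
a_{ik}(x)=c_{ik}\sigma_k^2+(\xi^k)^T(x-x^k),\qquad h_i=\max\{0,\ \sup_ka_{ik}\}.
\]
The coefficients of the $a_{ik}$ are bounded, so $h_i$ is finite and convex. We claim that
\begin{equation}\label{interp}
h_i(x^j)=c_{ij}\sigma_j^2,\qquad\xi^j\in\partial h_i(x^j).
\end{equation}
It suffices to show that $a_{ik}(x^j)\le3\sigma_j^2$ for $k\ne j$.

If $k>j$, then $\|\xi^k\|\le2.2\sigma_j$ and $\|x^j-x^k\|\le1.1\sigma_j$. Hence $a_{ik}(x^j)\le(5/400+2.42)\sigma_j^2<3\sigma_j^2$.

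If $1\le k<j$, write $x^j-x^k=s^k+r$, where $\|r\|\le1.1\sigma_{k+1}\le2.2t_{k-1}\sigma_k$. With $E=E_{i(k-1)}^{k-1}$ and $A=A_{i(k-1)}$, we have
\[
(s^k)^TEs^{k-1}\ge40\sigma_k^2,\qquad|r^TEs^{k-1}|\le4.4\sigma_k^2,\qquad|(x^j-x^k)^TAx^k|\le2.42\sigma_k^2 .
\]
Hence $a_{ik}(x^j)<0$. Finally, $a_{i0}(x^j)\le5-40\cdot\frac{18}{19}<0$ for $j>0$. This proves \eqref{interp}.

Consider subproblem \eqref{sub} at $x^k$ with the matrices $B_i^k$. Since $A_{i(k)}x^k+B_{i(k)}^ks^k+\xi^{k+1}=0$, the vector $s^k$ minimizes $\theta_{i(k)}$. For every $i$,
\[
\theta_i(s^k)+c_{ik}\sigma_k^2=(s^k)^TA_ix^{k+1}+\tfrac12(s^k)^T(B_i^k-2A_i)s^k+c_{i,k+1}\sigma_{k+1}^2\in[-1.2\sigma_k^2,\ 0.2\sigma_k^2].
\]
So $\theta_{i(k)}(s^k)=\max_i\theta_i(s^k)$, and $s^k$ solves \eqref{sub}. The unit step is accepted by \eqref{taylor}, because $B_i^k\succeq A_i$. By induction, the algorithm generates $\{x^k\}$. Finally, all $f_i$ are nonnegative, so $u(x^0)\le f_{i(0)}(x^0)\le4.21$ and $\Delta_0\le6$.
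\end{proof}

To bound $\gamma_k$ from below, let $P_i(v)=I-vv^TA_i/(v^TA_iv)$. This is the $A_i$-orthogonal projection with kernel $\R v$. Put $R_i^k=P_i(v_{k-1})\cdots P_i(v_0)$.

\begin{lemma}\label{proj}
If $\|z\|_{A_i}=1$, then $v_k^TE_i^kv_k\ge\frac12\langle R_i^kz,v_k\rangle_{A_i}^2$.
\end{lemma}
\begin{proof}
Drop the indices $i$ and $k$. Iterating \eqref{ident} and using $\G(A)=A$ gives $A^{-1}-B^{-1}=\frac12RA^{-1}R^T$. Since $EB^{-1}E\succeq0$ and $A^{-1}\succeq zz^T$,
\[
E=A(A^{-1}-B^{-1})A+EB^{-1}E\succeq\tfrac12ARzz^TR^TA .\qedhere
\]
\end{proof}

We use the following elementary fact, with lengths and angles measured in $\langle\cdot,\cdot\rangle_{A_i}$. Let $v$ and $v'$ span an oriented plane and make an angle $\psi<\pi/2$. Let $\nu$ and $\nu'$ be their positively oriented unit normals in this plane. Then $P_i(v')$ fixes the orthogonal complement of the plane, and
\begin{equation}\label{plane}
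P_i(v')\nu=(\cos\psi)\nu',\qquad|\langle\nu,v'\rangle_{A_i}|=\|v'\|_{A_i}\sin\psi .
\end{equation}
We also use Kronecker's theorem \cite[Chapter XXIII]{HW}: if $1,a_1,\dots,a_m$ are linearly independent over $\mathbb Q$, then every tail of the sequence $(ra_1,\dots,ra_m)$, $r=1,2,\dots$, is dense modulo $1$.

\begin{theorem}\label{sharp}
Let $m\ge1$. Consider problems with finite convex $h_i$, $g_i(x)=\frac12x^TA_ix$, $I\preceq A_i\preceq2I$ and $B_i^0=2A_i$.

(i) Let $n\ge2$, and let $\{\varepsilon_k\}$ be positive and summable. For some such problem and some $x^0$, we have $\|x^{k+1}-x^*\|\ge\varepsilon_k\|x^k-x^*\|>0$ for all large $k$.

(ii) Let $n\ge3$. There is $K_0(m,n)$ such that, for every $K\ge K_0(m,n)$, some such problem and some $x^0$ satisfy
\[
\|x^K-x^*\|\ge\Delta_0\Bigl(\frac{mn}{10^5K}\Bigr)^K>0 .
\]
\end{theorem}
\begin{proof}
(i) After changing finitely many terms, we may assume $\sum_k\varepsilon_k\le1/1280$. Put $t_k=2\sum_{j\ge k}2^{k-j}\varepsilon_j$. Then $t_k\ge2\varepsilon_k$, $t_{k+1}\le2t_k$ and $\sum_kt_k\le1/320$. Define $\varphi_k\in(0,\pi/4]$ by $\sin^2\varphi_k=160t_k$, so that $\prod_k\cos^2\varphi_k\ge1/2$.

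Take $A_i=I$ and $v_0=e_1$. For $k\ge1$, obtain $v_k$ by turning $v_{k-1}$ counterclockwise through $\varphi_k$ in $\operatorname{span}(e_1,e_2)$. Lemma \ref{proj} with $z=e_2$ and \eqref{plane} give $v_k^TE_i^kv_k\ge\frac14\sin^2\varphi_k=40t_k$. Moreover,
\[
v_{k+1}=\frac{\sin(\varphi_k+\varphi_{k+1})}{\sin\varphi_k}v_k-\frac{\sin\varphi_{k+1}}{\sin\varphi_k}v_{k-1}.
\]
The first coefficient is at least $1$, and $E_i^kv_{k-1}=0$. Hence $\gamma_k\ge40t_k$ for $k\ge1$. Also $\gamma_0=\cos\varphi_1\ge40t_0$. Lemma \ref{real} gives a run whose error quotients are at least $\frac9{11}t_k\ge\varepsilon_k$.

\smallskip
(ii) All $m$ matrices are updated along the same steps, so the difficulty is to keep them from being corrected at the same time. We construct directions that expose the error of one matrix while nearly preserving the errors of the others.

\emph{Half-turns.} Let $\bar n=\lfloor(n-1)/2\rfloor\ge n/4$. Choose $\beta_1,\dots,\beta_m\in(\pi/4,\arctan\sqrt2)$ such that $\pi,\beta_1,\dots,\beta_m$ are linearly independent over $\mathbb Q$. Let $A_i$ be diagonal, with entry $\tan^2\beta_i$ in positions $3,5,\dots,2\bar n+1$ and entry $1$ elsewhere.

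For a unit vector $w\perp e_1$ and an integer $N\ge20$, the \emph{half-turn} $H(w,N)$ is the list
\[
\cos(j\pi/N)\,e_1+\sin(j\pi/N)\,w,\qquad j=1,\dots,N .
\]
Our sequence consists of $v_0=e_1$ followed by half-turns, so each half-turn is preceded by $\pm e_1$. Since $1\le\|w\|_{A_i}\le\sqrt2$, the $A_i$-angles $\psi_j$ between consecutive lines lie in $[\pi/(\sqrt2N),\sqrt2\pi/N]$.

By \eqref{plane}, the product of the projections $P_i$ along $H(w,N)$ acts on $e_1^\perp$ as follows. It fixes the vectors that are $A_i$-orthogonal to $w$, and it multiplies $w$ by $-\prod_j\cos\psi_j$, where $\prod_j\cos\psi_j\ge1-\pi^2/N$. On $e_1^\perp$ it is therefore within $\pi^2/N$ of the $A_i$-reflection along $w$, in the $A_i$-operator norm. The same holds if $w$ is replaced by $-w$.

We use this freedom of sign to ensure that
\begin{equation}\label{diag}
\gamma_k\ge\tfrac12\max_iv_k^TE_i^kv_k\qquad\text{for all }k .
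\end{equation}
If $v_k$ and $v_{k+1}$ belong to the same half-turn, then $v_{k+1}=2\cos(\pi/N)v_k\pm v_{k-1}$, and \eqref{diag} follows from $E_i^kv_{k-1}=0$. Otherwise $v_k=\pm e_1$. In that case take an index $i$ attaining the maximum, and choose the sign of the next $w$ so that $w^TE_i^ke_1\ge0$. Then $\gamma_k\ge\cos(\pi/20)e_1^TE_i^ke_1$. These signs are suppressed below.

\emph{The schedule.} By Kronecker's theorem, there are integers $0=r_0<r_1<\dots<r_m$ such that, for $1\le i,j\le m$,
\begin{equation}\label{kron}
|\sin(2r_j\beta_j)|\ge1-\frac1{4m},\qquad|\sin(2r_j\beta_i)|\le\frac1{4m}\quad(i\ne j).
\end{equation}
Let $N_0=80r_m$, and let $N$ be a positive multiple of $20$. For $l=1,\dots,\bar n$, and within each $l$ for $j=1,\dots,m$, append two stages:
\begin{itemize}
\item the \emph{transport stage} $(l,j)$, consisting of $r_j-r_{j-1}$ repetitions of the pair
\[
H(e_{2l},N_0),\qquad H\bigl((e_{2l}+e_{2l+1})/\sqrt2,\,N_0\bigr);
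\]
\item the \emph{slow stage} $(l,j)$, consisting of $N/10$ repetitions of $H(e_{2l},N)$.
\end{itemize}
The slow stages contain $m\bar nN^2/10$ vectors in total. After this schedule, repeat $H(e_2,N)$ forever.

\emph{The slow stages.} Fix $l$ and $i$, and use the inner product of $A_i$. We follow $R_i^kz$ for $z=e_{2l+1}/\|e_{2l+1}\|_{A_i}$. The projection $P_i(v_0)$ and all stages with smaller $l$ fix $z$. Compare $R_i^kz$ with an ideal vector, obtained by replacing each transport half-turn by the exact reflection and each slow stage by the identity.

The angle between $e_{2l}$ and $e_{2l}+e_{2l+1}$ is $\beta_i$. So each pair of reflections rotates $\operatorname{span}(e_{2l},e_{2l+1})$ through $2\beta_i$. After transport stage $(l,j)$, the $e_{2l}$-coordinate of the ideal vector thus has absolute value $|\sin(2r_j\beta_i)|$. Since $N/10$ is even, a slow stage multiplies this coordinate by a number in $[0,1]$ and fixes the other one. For $j<i$ it would therefore move the ideal vector by at most $1/(4m)$.

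All the maps involved are nonexpansive. At the start of slow stage $(l,i)$, the true and ideal vectors thus differ by at most
\[
\frac{m-1}{4m}+\frac{2r_m\pi^2}{N_0}\le\frac12-\frac1{4m}.
\]
By \eqref{kron}, the $e_{2l}$-coordinate of the true vector then has absolute value at least $1/2$.

The matrix $A_i$ is the identity on $\operatorname{span}(e_1,e_{2l})$. During slow stage $(l,i)$, the component of $R_i^kz$ in this plane is orthogonal to $v_{k-1}$, and by \eqref{plane} its length is at least
\[
\tfrac12\cos^{N^2/10}(\pi/N)\ge\tfrac12(1-\pi^2/20)\ge\tfrac14 .
\]
Lemma \ref{proj} and \eqref{diag} now give, for every $v_k$ in a slow stage,
\begin{equation}\label{slow}
\gamma_k\ge\frac{\sin^2(\pi/N)}{64}\ge\frac1{16N^2}.
\end{equation}

\emph{The other steps.} Use the inner product of $A_1$. By \eqref{plane}, for $k\ge1$ the map $R_1^k$ sends $e_1^\perp$ bijectively onto the orthogonal complement of $v_{k-1}$. It multiplies lengths by at least the product of the cosines of the preceding angles. Each transport half-turn and each slow stage contributes at least $1/2$ to this product. Within the schedule, the product is therefore at least $c_1=2^{-\bar n(2r_m+m)}$.

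Choose a unit $z\in e_1^\perp$ whose image is parallel to the normal of $v_{k-1}$ in $\operatorname{span}(v_{k-1},v_k)$. For $v_k$ in a transport stage, Lemma \ref{proj}, \eqref{plane} and \eqref{diag} give
\[
\gamma_k\ge c_2:=\tfrac14c_1^2\sin^2\bigl(\pi/(\sqrt2N_0)\bigr),
\]
and $c_2$ does not depend on $N$. Also $\gamma_0\ge1/2\ge c_2$. The same argument shows that $\gamma_k>0$ after the schedule.

\emph{Choice of $N$.} Let $N$ be the least positive multiple of $20$ with $m\bar nN^2/10\ge K$. For large $K$, we have $1/(16N^2)\le c_2$ and $N^2\le20K/(m\bar n)\le80K/(mn)$. Together with \eqref{slow}, this gives $\gamma_k\ge mn/(1280K)$ for all $k<K$. Apply Lemma \ref{real} with
\[
t_k=\frac{mn}{51200K}\quad(k<K),\qquad t_k=\min\{t_{k-1},\gamma_k/40\}\quad(k\ge K).
\]
We obtain $\|x^K-x^*\|\ge0.15\,\Delta_0\bigl(mn/(51200K)\bigr)^K$, which implies the claim for $K\ge3$.
\end{proof}

\begin{remark}
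Let $n\ge3$, and let $\mathcal W_K$ be the supremum of $\|x^K-x^*\|/\Delta_0$ over all infinite runs on the problems of Theorem \ref{sharp}. Theorem \ref{main}(ii) with $\kappa=4$ and Theorem \ref{sharp}(ii) give, for all large $K$,
\[
\Bigl(\frac{mn}{10^5K}\Bigr)^K\le\mathcal W_K\le\Bigl(\frac{10^4\,mn}{(1-\rho)K}\Bigr)^K .
\]
The problem used for the lower bound depends on $K$. Its terms $h_i$ are nonsmooth, and we claim no lower bound for $h_i\equiv0$.
\end{remark}

\section{Conclusion}

First, the BFGS method for (CMOP) needs no hypothesis on the matrices it generates: it converges R-superlinearly to a Pareto optimum whenever the smooth parts are strongly convex and of class $C^2$. Second, Lipschitz Hessians give the explicit global rate $(C/k)^k$, and Dini continuous Hessians give summable error quotients. Third, these conclusions are sharp already for quadratic smooth parts, where the best constant has order $mn$. The optimal dependence on the condition number $\kappa$ remains open.

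\end{document}
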